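# A Short Convergence Proof for Plug-and-Play Reconstruction in Compressive Sensing Light-Sheet Microscopy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Gong, Zhang, Chai, Ding, and Lou proved that the accumulation points of their axial-coupled plug-and-play ADMM are stationary when the image prior is weakly convex. We give a short, self-contained proof of this theorem. In a norm adapted to the sensing matrix, the denoising sweep does not increase the objective plus half the squared residual, and the data-consistency step at least halves the residual. The argument uses no convexity of the prior, no bound on the dual ascent, and no subgradient estimate. It also lowers the required penalty parameter by a factor of two, and an example shows that the resulting threshold is sharp.

## 1. Introduction

Compressive sensing light-sheet microscopy (CS-LSM) gains speed by superimposing several masked planes of a specimen on one camera frame. The planes must then be separated computationally. Jia et al. [4] do this with a plug-and-play (PnP) [10] version of the alternating direction method of multipliers (ADMM) [1]. Their model couples neighboring slices, and their algorithm replaces the coupled denoising subproblem by a single Gauss–Seidel (GS) sweep.

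Their main result [4, Theorem 3.5] concerns a proper, closed, $\kappa$-weakly convex prior that is bounded below. Let $\rho$ be the penalty parameter, $L_f$ the Lipschitz constant of the gradient of the data term, and $\lambda,\gamma$ the weights of the prior and the coupling. The theorem states that if $\rho>2L_f$, $\rho+2\gamma>\kappa\lambda$, and the iterates are bounded, then every accumulation point is feasible and stationary. Its proof estimates the change of the augmented Lagrangian under each of the three updates and absorbs the dual ascent into the primal descent. It then bounds the Lagrangian below, proves a relative-error bound for its subgradients, and invokes closedness of the subdifferential.

This is the usual route for nonconvex ADMM [3, 5, 11]. Wang et al. [11] allow block sweeps, assuming coercivity, regularity of the blocks, and a large penalty. For an exact denoising step and a least-squares term, Li and Pong [5] obtain the threshold $\sqrt2L_f$ with an arbitrary closed regularizer. The same constant appears in the recent weakly convex analysis of Mei et al. [6]. Themelis and Patrinos [9] reach the tight threshold $L_f$, again for an exact step, through the Douglas–Rachford envelope and refined lower bounds for smooth functions; see also [7] for learned proximal denoisers. These works treat general smooth terms. Our shortcut uses the fact that the data term in [4] is quadratic.

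Several of our ingredients are borrowed. Expressing the multiplier as a gradient is standard [3, 5, 11]. The function that we decrease is the surrogate functional of Daubechies, Defrise, and De Mol [2]. The interpretation of the augmented Lagrangian as such a majorizer appears in [9], which is the closest work in spirit. As in [5], we ask only for nonincrease from the nonsmooth step, and as in [6], we take limits in inequalities between function values. What we add is the observation that the data-consistency step contracts the residual in the norm of the surrogate. This replaces the balancing of primal descent against dual ascent.

The outcome is as follows.

- We prove [4, Theorem 3.5] from one short lemma and a passage to the limit.
- The proof needs only $\rho>L_f$. It does not use weak convexity, the condition $\rho+2\gamma>\kappa\lambda$, or boundedness of the iterates.
- We exhibit a two-cycle showing that the condition $\rho>L_f$ cannot be relaxed.

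Section 2 recalls the model and the algorithm, and Section 3 contains the proof. The two-cycle is given in Section 4, and Section 5 concludes.

## 2. Model and Algorithm

We describe the objective in Section 2.1 and the iteration of [4] in Section 2.2.

### 2.1. Forward model and notation

A volume $v=(v_1,\dots,v_S)\in\mathbb R^{pS}$ consists of $S=NR$ slices with $p$ pixels each, indexed modulo $S$. It is observed through $N$ shots using diagonal binary masks $\phi_1,\dots,\phi_R$, so the sensing matrix is $A=I_N\otimes[\phi_1,\dots,\phi_R]$. Given data $b$, a prior $\psi$, and weights $\lambda>0$ and $\gamma\ge0$, one minimizes $F:=f+g$, where

$$
f(v):=\frac12\|Av-b\|^2,\qquad
g(v):=\lambda\sum_{n=1}^S\psi(v_n)+\frac\gamma2\|Dv\|^2,\qquad
(Dv)_n:=v_n-v_{n-1}.
$$

We write $H:=A^\top A$ and denote its largest eigenvalue by $L_f$. The convergence proof is valid for any matrix $A$.

### 2.2. Axial-coupled reconstruction

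Starting from any $(u^0,v^0,d^0)$, the iteration [4, Algorithm 2.1] with penalty $\rho>0$ is

$$
u_n^{k+1}\in\arg\min_z Q_n^k(z),\qquad n=1,\dots,S\ \text{ in turn},\tag{2.1}
$$

$$
v^{k+1}=\arg\min_v\ f(v)+\frac\rho2\|v-u^{k+1}+d^k\|^2,\tag{2.2}
$$

$$
d^{k+1}=d^k+v^{k+1}-u^{k+1}.\tag{2.3}
$$

Here

$$
Q_n^k(z):=\lambda\psi(z)+\frac\rho2\|z-v_n^k-d_n^k\|^2+\frac\gamma2\|z-u_{n,-}^k\|^2+\frac\gamma2\|z-u_{n,+}^k\|^2,
$$

and $u_{n,\pm}^k\in\{u_{n\pm1}^k,u_{n\pm1}^{k+1}\}$ is the latest available value of slice $n\pm1$. The function $Q_n^k$ collects the terms of

$$
G_k(x):=g(x)+\frac\rho2\|x-v^k-d^k\|^2
$$

that involve slice $n$, with the other slices frozen. Thus no step of the sweep increases $G_k$, and

$$
G_k(u^{k+1})\le G_k(u^k).\tag{2.4}
$$

(In the degenerate case $S=1$, the two neighbors prescribed in [4] are $u^k$ and $u^{k+1}$. The $\gamma$-terms then cancel in $Q_1^k(u^{k+1})\le Q_1^k(u^k)$, which again gives (2.4).)

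## 3. Convergence Analysis

We first fix the notion of stationarity. Lemma 3.2 then shows that the residuals vanish, and Theorem 3.3 passes to the limit.

For a function $h$ that is finite at $x$, we write $s\in\partial h(x)$ if

$$
h(y)\ge h(x)+\langle s,y-x\rangle+o(\|y-x\|)\qquad\text{as }y\to x.
$$

This is the regular subdifferential [8, Definition 8.3]. Adding a differentiable function to $h$ shifts it by the gradient of that function. For convex $h$ it is the usual subdifferential, as one sees by letting $t\downarrow0$ in $h(y)-h(x)\ge[h(x+t(y-x))-h(x)]/t$. Hence, if $h+\frac\kappa2\|\cdot\|^2$ is convex, then $\partial h(x)$ equals the set $\partial(h+\frac\kappa2\|\cdot\|^2)(x)-\kappa x$ used in [4].

**Assumption 3.1.** The prior $\psi:\mathbb R^p\to(-\infty,+\infty]$ is proper, closed (lower semicontinuous), and bounded below, and $\rho>L_f$.

Under this assumption the minimizers in (2.1) exist, and any choice among them is allowed. Moreover, $F$ is bounded below and $F(u^k)$ is finite for $k\ge1$. The matrix $P:=\rho I-H$ is positive definite, so $\|x\|_P:=\langle x,Px\rangle^{1/2}$ is a norm.

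**Lemma 3.2.** *Under Assumption 3.1, $u^{k+1}-v^k\to0$ and $u^k-v^k\to0$.*

*Proof.* The optimality condition of (2.2), combined with (2.3), gives

$$
\rho d^k=-\nabla f(v^k),\qquad k\ge1.\tag{3.1}
$$

Fix $k\ge1$. Since $f$ is quadratic with Hessian $H$, and $H+P=\rho I$,

$$
f(x)+\frac12\|x-v^k\|_P^2=f(v^k)-\rho\langle d^k,x-v^k\rangle+\frac\rho2\|x-v^k\|^2 .
$$

Thus $F+\frac12\|\cdot-v^k\|_P^2$ differs from $G_k$ by a constant, and (2.4) reads

$$
F(u^{k+1})+\frac12\|u^{k+1}-v^k\|_P^2\ \le\ F(u^k)+\frac12\|u^k-v^k\|_P^2=:E_k.\tag{3.2}
$$

Next, substituting (3.1) into (2.3) gives $\rho(u^{k+1}-v^{k+1})=H(v^{k+1}-v^k)$, that is,

$$
u^{k+1}-v^{k+1}=(\rho I+H)^{-1}H\,(u^{k+1}-v^k).
$$

In an orthonormal eigenbasis of $H$, both $P$ and $(\rho I+H)^{-1}H$ are diagonal. The latter has entries $\sigma/(\rho+\sigma)\in[0,\frac12]$, because every eigenvalue $\sigma$ of $H$ lies in $[0,\rho)$. Therefore

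$$
\|u^{k+1}-v^{k+1}\|_P\le\frac12\|u^{k+1}-v^k\|_P.\tag{3.3}
$$

By (3.2) and (3.3),

$$
E_{k+1}+\frac38\|u^{k+1}-v^k\|_P^2\le E_k .
$$

Since $E_k\ge\inf F>-\infty$, it follows that $u^{k+1}-v^k\to0$. Then (3.3) gives the second limit. ∎

**Theorem 3.3.** *Under Assumption 3.1, every accumulation point $(u^\star,v^\star,d^\star)$ of (2.1)–(2.3) satisfies $u^\star=v^\star$ and*

$$
0\in\nabla f(v^\star)+\partial g(v^\star).
$$

*Thus $v^\star$ is a stationary point of $F$.*

*Proof.* Let $(u^k,v^k,d^k)\to(u^\star,v^\star,d^\star)$ along a subsequence. By (3.1), $\rho d^\star=-\nabla f(v^\star)$. By Lemma 3.2, both $u^k$ and $u^{k+1}$ tend to $v^\star$ along this subsequence. In particular, $u^\star=v^\star$ and $u^k_{n,\pm}\to v^\star_{n\pm1}$.

Fix $w\in\mathbb R^{pS}$. By (2.1), $Q_n^k(u_n^{k+1})\le Q_n^k(v_n^\star+w_n)$. We take the lower limit along the subsequence, use that $\psi$ is closed, and expand the squares:

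$$
\lambda\psi(v_n^\star)\le\lambda\psi(v_n^\star+w_n)
+\big\langle\gamma(2v_n^\star-v_{n-1}^\star-v_{n+1}^\star)-\rho d_n^\star,\ w_n\big\rangle
+\frac{\rho+2\gamma}2\|w_n\|^2 .
$$

Now sum over $n$. The $\gamma$-terms in the inner products add up to

$$
\gamma\langle Dv^\star,Dw\rangle\le\frac\gamma2\|D(v^\star+w)\|^2-\frac\gamma2\|Dv^\star\|^2,
$$

and so

$$
g(v^\star)\le g(v^\star+w)+\langle\nabla f(v^\star),w\rangle+\frac{\rho+2\gamma}2\|w\|^2\qquad\text{for all }w.
$$

As $g$ is proper, this shows that $g(v^\star)$ is finite and that $-\nabla f(v^\star)\in\partial g(v^\star)$. ∎

**Remark 3.4.** The hypotheses of [4, Theorem 3.5] imply Assumption 3.1. They also make $g$ weakly convex, so $\partial g$ has the same meaning here as there. Theorem 3.3 therefore contains that theorem in full, for every $\gamma\ge0$ and every initialization.

**Remark 3.5.** Boundedness of the iterates serves only to guarantee that accumulation points exist. It holds whenever $F$ is coercive: the inequality $F(u^k)\le E_1$ bounds $u^k$, Lemma 3.2 then bounds $v^k$, and (3.1) bounds $d^k$.

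## 4. Sharpness of the Penalty Condition

Tightness of the threshold $L_f$ for nonconvex splitting methods is due to Themelis and Patrinos [9]. The following example shows that it persists within the CS-LSM model with a weakly convex prior.

Take $p=R=1$, $S=2$, $\phi_1=1$, $b=0$, $\lambda=1$, and $\gamma=0$, so that $A=I$ and $L_f=1$. Given $0<\rho\le1$, set

$$
\kappa:=\frac{\rho(1+2\rho)}{2+\rho},\qquad
\psi(z):=\begin{cases}\frac\kappa2(1-z^2),&|z|\le1,\\ +\infty,&|z|>1.\end{cases}
$$

This prior is proper, closed, nonnegative, and $\kappa$-weakly convex, and $\rho-\kappa=\rho(1-\rho)/(2+\rho)\ge0$. For $n=1,2$, consider

$$
u_n^k=(-1)^k,\qquad v_n^k=\frac{\rho\,(-1)^k}{2+\rho},\qquad d_n^k=-\frac{(-1)^k}{2+\rho}.
$$

Substitution verifies (2.3) and $v^{k+1}+\rho d^{k+1}=0$, which together give (2.2). Since $\rho(v_n^k+d_n^k)=(\rho-\kappa)(-1)^{k+1}$, on $[-1,1]$ we have

$$
Q_n^k(z)=\frac{\rho-\kappa}2\big(z-(-1)^{k+1}\big)^2+\text{const},
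$$

so (2.1) holds as well.

The sequence is therefore a bounded orbit of the algorithm, and both of its accumulation points have $u^\star\ne v^\star$. For $\rho<1$, it satisfies every hypothesis of [4, Theorem 3.5] except $\rho>2L_f$.

## 5. Conclusion and future work

Subsequential convergence of the axial-coupled PnP-ADMM follows from two inequalities: the GS sweep does not increase the surrogate (3.2), and the data-consistency step at least halves the residual (3.3). The argument covers every proper closed prior that is bounded below, under the sharp condition $\rho>L_f$. Like the analysis in [4], it requires the denoiser to be a proximal map, and it does not reach the small penalties used in the experiments there. By Section 4, a guarantee for such penalties must use more about the prior than the weak convexity conditions of [4].
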